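# A short proof of Major's estimate on the supremum of sums of small i.i.d. random variables

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $\mathcal F$ be a countable class of functions bounded by 1 whose uniform $L_1$ covering numbers are at most $D\varepsilon^{-L}$, where $D,L\ge1$. Let $\xi_1,\dots,\xi_n$, $n\ge2$, be i.i.d. random variables with $E|f(\xi_1)|\le\rho\le n^{-200}$ for all $f\in\mathcal F$. Major proved that for $u>41L$ the supremum of $|\sum_j f(\xi_j)|$ over $\mathcal F$ reaches $u$ with probability at most $D\rho^{u/50}$. We obtain this estimate, with $9/10$ in place of $1/50$, from Markov's inequality and one double counting, adapted from Matoušek's proof of a fractional Helly theorem. The same argument answers a question of Major about the constants.

## 1. Introduction

Consider a class of bounded functions, each with a very small $L_1$-norm. For a fixed function, the sum of its values over an i.i.d. sample is usually close to zero. We ask how large the sum can be if the function is chosen after the sample has been seen. Major studied this problem in [6], and in [7] he used the answer to obtain sharp tail estimates for classes whose elements need not be small. The aim of this note is a short, self-contained proof of the main theorem of [6].

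The size of the class is restricted by the following condition.

**Definition of polynomially increasing covering numbers.** A class $\mathcal F$ of measurable real functions on a measurable space $(X,\mathcal X)$ has polynomially increasing covering numbers with parameter $D$ and exponent $L$ if the following holds. For every probability measure $\nu$ on $(X,\mathcal X)$ and every $0<\varepsilon\le1$ there are $g_1,\dots,g_m\in\mathcal F$, $m\le D\varepsilon^{-L}$, such that $\min_l\int|f-g_l|\,d\nu\le\varepsilon$ for all $f\in\mathcal F$.

Throughout, $\xi_1,\xi_2,\dots$ are independent $X$-valued random variables with a common distribution $\mu$, and $\bar S_n(f)=\sum_{j=1}^n f(\xi_j)$. Our statements concern only distributions, so there is no loss in taking an infinite sequence. All three results below use the same assumption.

**Condition (A).** The class $\mathcal F$ is finite or countable and has polynomially increasing covering numbers with parameter $D\ge1$ and exponent $L\ge1$. With some $0<\rho\le1$,
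$$
\sup_{x\in X}|f(x)|\le1\quad\text{and}\quad\int|f|\,d\mu\le\rho\qquad\text{for all }f\in\mathcal F .
$$

**Theorem 1.** *Assume Condition (A), and let $n\ge2$ and $\rho\le n^{-200}$. Then*
$$
P\Big(\sup_{f\in\mathcal F}|\bar S_n(f)|\ge u\Big)\le D\rho^{9u/10}\qquad\text{for all }u>41L .
$$

Since $\rho<1$, this contains Major's theorem, which has the same hypotheses and the bound $D\rho^{u/50}$.

An example taken from [6] shows how much can be expected. Let $\mu$ be the uniform distribution on a set $X$ of $M$ points. Let $\mathcal F$ consist of the indicators of the sets with at most $d$ elements, where $1\le d\le M$. Given $\nu$ and $\varepsilon$, the set $H=\{x:\nu(\{x\})>\varepsilon/d\}$ has at most $d/\varepsilon$ points, and $\nu(B\setminus H)\le\varepsilon$ whenever $|B|\le d$. There are at most $(1+d/\varepsilon)^d$ possibilities for $B\cap H$. So Condition (A) holds with $\rho=d/M$, $L=d$ and $D=(d+1)^d$. If $n>d$ and $\xi_{d+1}=\dots=\xi_n=\xi_1$, then the whole sample lies in a set of at most $d$ points. Hence
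$$
P\Big(\sup_{f\in\mathcal F}\bar S_n(f)\ge n\Big)\ge(\rho/d)^{n-d}. \tag{1.1}
$$
Thus in general the exponent of $\rho$ cannot exceed $u-L$.

In Section 1 of the arXiv version of [6], Major asks whether the factor $41$, or the coefficient of $u$ in the exponent, can be brought arbitrarily close to 1 by adjusting the other constants. Our proof shows that either is possible.

**Theorem 2.** *Let $C_1>1$ and $0<\alpha<1-1/C_1$. There is a number $C_2>0$, depending only on $C_1$ and $\alpha$, such that Condition (A) with $n\ge2$ and $\rho\le n^{-C_2}$ implies*
$$
P\Big(\sup_{f\in\mathcal F}|\bar S_n(f)|\ge u\Big)\le D\rho^{\alpha u}\qquad\text{for all }u\ge C_1L .
$$
*If instead $\alpha>1-1/C_1$, no such $C_2$ exists.*

The proof in [6], the only earlier one I know of, begins with a finite set carrying the uniform distribution. It bounds the probability that some $f\in\mathcal F$ equals 1 at all sample points by induction on the size of this set. The induction step rests on a halving lemma, proved with random pairings and Hoeffding's inequality. A dyadic decomposition of the values of the functions then gives a bound for sums, and an approximation argument transfers it to general spaces.

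We replace all of this by the following estimate, which is proved directly on an arbitrary space and is applied only once.

**Proposition A.** *Assume Condition (A). For all integers $1\le k\le N$,*
$$
P\big(\text{some }f\in\mathcal F\text{ satisfies }|f(\xi_j)|>4N\rho\text{ for all }1\le j\le k\big)\le 2D\rho^{-L}\binom Nk^{-1}. \tag{1.2}
$$

The double counting behind (1.2) is due to Matoušek [8], who used it for set systems. The contribution of this note is to see that it works with $L_1$ covering numbers and that it then gives the whole of Major's theorem.

Section 2 contains the proof of Proposition A and a remark on its sources. Theorem 1 is deduced in Section 3. Section 4, which is not needed for Theorem 1, contains the proof of Theorem 2. None of the proofs relies on a result from the cited works.

## 2. The proof of Proposition A

Let $p$ be the probability in (1.2). Call a $k$-element set $I\subset\{1,\dots,N\}$ *isolated* if there is an $f\in\mathcal F$ with
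$$
|f(\xi_j)|>4N\rho\ \text{ for }j\in I,\qquad |f(\xi_j)|\le2N\rho\ \text{ for }j\in\{1,\dots,N\}\setminus I. \tag{2.1}
$$
This is a measurable event because $\mathcal F$ is countable. Since the $\xi_j$ are i.i.d., its probability $q$ does not depend on $I$. We bound $q$ from both sides.

*Lower bound.* Fix values of $\xi_1,\dots,\xi_k$ for which the event in (1.2) occurs, and fix a function $f$ that witnesses it. The variables $\xi_{k+1},\dots,\xi_N$ are independent of the first $k$. By Markov's inequality, the probability that $|f(\xi_j)|>2N\rho$ for some $k<j\le N$ is at most
$$
(N-k)\frac{\rho}{2N\rho}\le\frac12 .
$$
If there is no such $j$, then $\{1,\dots,k\}$ is isolated. Integrating over $\xi_1,\dots,\xi_k$ gives $q\ge p/2$.

*Upper bound.* Fix the values of $\xi_1,\dots,\xi_N$. Apply the covering condition with $\varepsilon=\rho$ and $\nu=\frac1N\sum_{j=1}^N\delta_{\xi_j}$ to get functions $g_1,\dots,g_m$, $m\le D\rho^{-L}$. If $I$ and $f$ satisfy (2.1), choose $l$ with $\int|f-g_l|\,d\nu\le\rho$. Then $|f(\xi_j)-g_l(\xi_j)|\le N\rho$ for every $j\le N$, and (2.1) gives
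$$
I=\{j\le N:\ |g_l(\xi_j)|>3N\rho\}.
$$
Thus $l$ determines $I$, so for every sample there are at most $D\rho^{-L}$ isolated sets. Taking expectations, we get $\binom Nk q\le D\rho^{-L}$.

The two bounds together give (1.2). $\square$

*Remark.* In the proof of [8, Theorem 2], with the roles of points and sets interchanged, Matoušek extends a $k$-tuple by random elements that avoid its witness. He then compares the number of patterns obtained with the dual shatter function. This is the closest earlier argument to the one above. Anderson [1, Theorem 2.29] extended Matoušek's theorem to fuzzy set systems, which encode real-valued functions by two thresholds. Counting configurations that the rest of a random sample avoids is also the basis of the method of Clarkson and Shor [3].

In the language of empirical processes, $\xi_{k+1},\dots,\xi_N$ form a ghost sample, a device of Vapnik and Červonenkis [9]. Ghost samples much longer than the original sample were used by Devroye [4], and later in [2] and [5]. Such arguments usually require a tail bound for sampling without replacement. We need none, because with probability at least $1/2$ the witness is small at every ghost point.

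Two further ingredients already occur in [6]: the passage from $L_1$ to pointwise approximation on a finite set, and the union bound over index sets used in the next section.

## 3. The proof of Theorem 1

We may assume $u\le n$, since otherwise the probability is zero. Put
$$
k=\lfloor u\rfloor,\qquad N=\lceil n\rho^{-0.97}\rceil .
$$
Then $1\le k\le n\le N$, and $4nN\rho\le8n^2\rho^{0.03}\le8n^{-4}<1$. Therefore
$$
k-1+4nN\rho<u. \tag{3.1}
$$

If fewer than $k$ of the numbers $|f(\xi_1)|,\dots,|f(\xi_n)|$ exceed $4N\rho$, then $|f|\le1$ and (3.1) give $|\bar S_n(f)|<u$. So if the supremum is at least $u$, some $|f|$ exceeds $4N\rho$ at $k$ of the $n$ sample points. (The supremum need not be attained, since the left side of (3.1) does not depend on $f$.) Apply Proposition A to each of the $\binom nk$ choices of indices. Since $\frac{n-i}{N-i}\le\frac nN$ for $0\le i<k$, we obtain
$$
P\Big(\sup_{f\in\mathcal F}|\bar S_n(f)|\ge u\Big)\le2D\rho^{-L}\binom nk\binom Nk^{-1}\le2D\rho^{-L}\Big(\frac nN\Big)^k. \tag{3.2}
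$$

Here $n/N\le\rho^{0.97}$ and $2\le\rho^{-0.005}$, so the right side is at most $D\rho^{0.97k-L-0.005}$. Finally, $k>u-1$ and $1\le L<u/41$ yield
$$
0.97k-L-0.005>0.97u-2L>\Big(0.97-\frac2{41}\Big)u>0.9u .
$$
This completes the proof of Theorem 1. $\square$

## 4. The proof of Theorem 2

For the first statement we change only the parameters in Section 3. Put
$$
\eta=\frac13\Big(1-\frac1{C_1}-\alpha\Big),\qquad C_2=\frac{5+\log_2(1/\eta)}{\eta}.
$$
Then $0<\eta<1/3$. For $n\ge2$ and $\rho\le n^{-C_2}$ we have $\rho^\eta\le\eta n^{-5}$. Hence $8n^2\rho^\eta\le\eta$ and $2\le\rho^{-\eta}$.

Let $u\ge C_1L$, so that $u>1$, and assume again that $u\le n$. Take
$$
k=\lceil u-\eta\rceil,\qquad N=\lceil n\rho^{\eta-1}\rceil .
$$
Then $1\le k\le n\le N$. Moreover $k-1<u-\eta$ and $4nN\rho\le8n^2\rho^\eta\le\eta$. So (3.1) holds, and (3.2) follows as before. The right side of (3.2) is now at most $D\rho^{(1-\eta)k-L-\eta}$, and
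$$
(1-\eta)k-L-\eta\ge(1-\eta)u-2\eta-L\ge\Big(1-3\eta-\frac1{C_1}\Big)u=\alpha u .
$$
This proves the first statement.

Now let $\alpha>1-1/C_1$. Choose positive integers $n$ and $d$ with $n/d\ge C_1$ and with $n/d$ so close to $C_1$ that $n-d<\alpha n$. In particular $n>d$ and $n\ge2$. Take the example of Section 1 with $u=n$, and let $M\to\infty$. The numbers $n$, $L=d$ and $D=(d+1)^d$ stay fixed, while $\rho=d/M\to0$. For any given $C_2$ we eventually have $\rho\le n^{-C_2}$, and the lower bound $(\rho/d)^{n-d}$ in (1.1) eventually exceeds $D\rho^{\alpha n}$. Hence no choice of $C_2$ works. $\square$
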